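\documentclass[graybox]{svmult}

\usepackage{mathptmx}
\usepackage{amsmath,amssymb,stmaryrd,enumerate}
\usepackage[round]{natbib}

\newcommand{\defin}[1]{\textbf{#1}}
\newcommand{\liff}{\leftrightarrow}
\newcommand{\val}[1]{\llbracket #1 \rrbracket}
\newcommand{\ann}[1]{\langle #1 \rangle}
\renewcommand{\phi}{\varphi}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\Frs}{\mathcal{Q}}
\newcommand{\Int}{\mathit{int}}
\newcommand{\sint}{\mathsf{int}}
\newcommand{\Kd}{\widehat{K}}
\newcommand{\Lang}{\mathcal{PAL}_{\Box}}
\newcommand{\Core}{\mathcal{L}_{0}}
\newcommand{\Sub}{\mathsf{PAL}_{\Box}}
\newcommand{\Dir}{\mathsf{PAL}_{\Box}^{\cap}}
\newcommand{\homto}{\rightsquigarrow}

\begin{document}

\title*{Public Announcements and Effort in Arbitrary Subset Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

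\abstract{\citet{Bj18} interprets public announcements by means of an interior operator and axiomatizes the resulting logic over topological spaces. We drop the topological hypothesis and add the effort modality of subset space logic. For a single agent, and with no restriction on what may be announced, we give a strongly complete axiomatization over \emph{all} subset spaces that uses finitely many schemes, modus ponens and necessitation. One further scheme and a fresh-variable rule yield strong completeness over bases of topologies and over intersection spaces. In contrast with the topological case, neither announcements nor effort can be eliminated. We prove that both logics are nevertheless decidable.}

\section{Introduction} \label{sec:int}

An agent can come to know something by looking, or by being told. Subset spaces \citep{DMP96} were designed to describe the first of these. They equip a set of worlds with a collection $\S$ of subsets, the possible outcomes of measurement. The agent knows whatever holds throughout her current \emph{epistemic range}, and an \emph{effort} modality $\Box$ quantifies over the members of $\S$ to which that range might be narrowed.

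\citet{WA13} observed that being told can be modelled by narrowing the range as well. \citet{Bj18} refined their proposal: an announcement of $\phi$ leaves the agent with the union of all the measurements that entail $\phi$. Assuming that $\S$ is a topology, he proved a completeness theorem for knowledge and announcements, and he raised the problem of bringing effort back into the language. The strongest answer we know of is due to \citet{BOV17}. They axiomatize announcements together with effort, again over topologies, and show that there both operators can be eliminated in favour of knowledge and interior.

Once effort is in the language, however, the topological hypothesis is a substantial one. It says that every union of measurements is a measurement, so that any state of knowledge the agent can reach by being told she could also have reached by looking. This is false for Bjorndahl's own example of a probe that reports rectangles. Nor can the rectangles be replaced by the topology they generate, since that changes the truth values of formulas.

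This article extends the completeness theorem to the single-agent language with effort, and to spaces that need not be topologies. Announcements keep Bjorndahl's clause and effort keeps the clause of \citeauthor{DMP96}. We prove three things.
\begin{enumerate}[(1)]
\item Over all subset spaces, a system with finitely many schemes and only the standard rules is sound and strongly complete (Theorem \ref{thm:all}).
\item With one more scheme and one more rule, it is sound and strongly complete over bases of topologies, and also over spaces closed under binary intersections. For single formulas, intersection-closed bases of the rational line suffice (Theorem \ref{thm:dir}).
\item Both logics are decidable (Theorem \ref{thm:dec}).
\end{enumerate}
The second logic is a conservative extension of Bjorndahl's. These results cannot be obtained by translating into a logic without announcements or without effort, since no such translation exists (Proposition \ref{pro:exp}).

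Section \ref{sec:pre} fixes the semantics. Section \ref{sec:awt} shows by example which topological principles are lost, and presents the axioms that replace them. The proofs occupy Section \ref{sec:tch}, and Section \ref{sec:dis} takes up related work and open questions.

\section{Preliminaries} \label{sec:pre}

\subsection{Subset Spaces and Interiors}

A \defin{subset model} is a triple $\X = (X,\S,v)$, where $X \neq \emptyset$, $\S \subseteq 2^{X}$, and $v$ assigns a subset of $X$ to each member of a countably infinite set $\textsc{prop}$. We call the members of $\S$ \defin{measurements}, and we call a set \defin{open} if it is a union of measurements. The largest open subset of $A \subseteq X$ is
$$\Int(A) = \bigcup \{V \in \S : V \subseteq A\}.$$
The model is \defin{directed} if the intersection of any two measurements is open, that is, if $\S$ is a basis for a topology on $\bigcup \S$. It is an \defin{intersection model} if the intersection of any two measurements is a measurement, and it is \defin{topological} if $\S$ is a topology on $X$. Each of these three conditions is stronger than the one before.

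\subsection{Interpreting Announcements and Effort}

The language $\Lang$ is given by
$$\phi ::= \top \mid p \mid \lnot\phi \mid \phi \land \psi \mid K\phi \mid \sint(\phi) \mid [\phi]\psi \mid \Box\phi,$$
with $p \in \textsc{prop}$. A \defin{scenario} is a pair $(x,U)$ with $U$ open and $x \in U$. We write $\val{\phi}^{U}$ for $\{y \in U : (y,U) \models \phi\}$. The Boolean clauses are classical, and
$$
\begin{array}{lcl}
(x,U) \models p & \textrm{ iff } & x \in v(p)\\
(x,U) \models K\phi & \textrm{ iff } & \val{\phi}^{U} = U\\
(x,U) \models \sint(\phi) & \textrm{ iff } & x \in \Int\val{\phi}^{U}\\
(x,U) \models [\phi]\psi & \textrm{ iff } & x \in \Int\val{\phi}^{U} \Rightarrow (x,\Int\val{\phi}^{U}) \models \psi\\
(x,U) \models \Box\phi & \textrm{ iff } & (\forall V \in \S)(x \in V \subseteq U \Rightarrow (x,V) \models \phi).
\end{array}
$$
For $\Box$-free formulas on topological models, this is the semantics of \citet{Bj18}. For formulas in $K$ and $\Box$, and ranges in $\S$, it is that of \citet{DMP96}. A formula is \defin{valid} on a class of models if it holds at all their scenarios. Nothing is lost by admitting all open ranges: $\phi$ holds at every scenario with range in $\S$ exactly when $\Box\phi$ is valid.

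We write $\bot$ for $\lnot\top$, and $\Kd$ and $\Diamond$ for the duals of $K$ and $\Box$. We also put
$$\ann{\phi}\psi = \sint(\phi) \land [\phi]\psi, \qquad \Box_{\phi}\psi = [\phi]\Box\psi, \qquad \Diamond_{\phi}\psi = \lnot\Box_{\phi}\lnot\psi.$$
A measurement is contained in $A$ iff it is contained in $\Int(A)$, so
\begin{equation} \label{eqn:cond}
(x,U) \models \Box_{\phi}\psi \quad\textrm{iff}\quad (\forall V \in \S)(x \in V \subseteq \val{\phi}^{U} \Rightarrow (x,V) \models \psi).
\end{equation}

\section{Announcements without Topology} \label{sec:awt}

\subsection{Motivation}

A topology is closed under unions and under finite intersections. Each of these assumptions supports a principle that fails without it.

\begin{example}[The Corridor]
Let $X = (0,3)^{2}$, and let the measurements be the rectangles $(a,b) \times (c,d) \subseteq X$, including the empty one. This is an intersection model. Let $p$ hold on the corridor
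$$C = \big((0,3) \times (0,1)\big) \cup \big((0,1) \times (0,3)\big),$$
and let $e$ and $n$ hold where the first and the second coordinate, respectively, exceed $2$. An agent at $(x,X)$, with $x \in C$, who is told $p$ ends up in a state satisfying $\chi = Kp \land \Kd e \land \Kd n$. No measurement produces such a state, because a rectangle meeting both $v(e)$ and $v(n)$ leaves $C$. Thus $\Box\lnot\chi \to [p]\lnot\chi$ fails at $(x,X)$, and $\Box\lnot\chi \to \lnot\chi$ fails at $(x,C)$. Both formulas are valid on topological models. \qed
\end{example}

\begin{example}[The Two Tests]
A sample can be subjected to either of two tests, each of which destroys it. Let $X = \{1,2,3\}$, $v(p) = \{1,2\}$, $v(q) = \{2,3\}$ and $\S = \{v(p),v(q)\}$. At $(2,X)$ both $\sint(p)$ and $\sint(q)$ hold, but $\sint(p \land q)$ does not. Moreover $\sint([p]q)$ holds there while $[p]\sint(q)$ fails, which refutes Bjorndahl's reduction scheme for $\sint$. \qed
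\end{example}

\subsection{Axiom Systems}

The system $\Sub$ consists of classical propositional logic, $\mathsf{S5}$ for $K$, the distribution scheme and the necessitation rule for $\Box$ and for each $[\phi]$, and the following schemes, in which $p \in \textsc{prop}$.
$$
\begin{array}{ll}
\textrm{(I1)}\quad & \sint(\phi) \to (\phi \land \sint(\sint(\phi)))\\
\textrm{(I2)} & K\phi \to \sint(\phi)\\
\textrm{(I3)} & K(\phi \to \psi) \to (\sint(\phi) \to \sint(\psi))\\[1.5mm]
\textrm{(A1)} & [\phi]p \liff (\sint(\phi) \to p)\\
\textrm{(A2)} & [\phi]\lnot\psi \liff (\sint(\phi) \to \lnot[\phi]\psi)\\
\textrm{(A3)} & [\phi]K\psi \liff (\sint(\phi) \to K[\phi]\psi)\\
\textrm{(A4)} & [\phi]\sint(\psi) \liff (\sint(\phi) \to \sint(\ann{\phi}\psi))\\
\textrm{(A5)} & [\phi][\psi]\chi \liff [\ann{\phi}\psi]\chi\\
\textrm{(A6)} & [\top]\phi \liff \phi\\[1.5mm]
\textrm{(E1)} & \Diamond\top\\
\textrm{(E2)} & \Box(\Box\phi \to \phi)\\
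\textrm{(E3)} & (p \to \Box p) \land (\lnot p \to \Box\lnot p)\\
\textrm{(E4)} & K\Box\phi \to \Box K\phi\\
\textrm{(E5)} & K(\sint(\phi) \to \psi) \to ([\psi]\Box\chi \to [\phi]\Box\chi)\\
\textrm{(E6)} & [\Diamond\phi]\Box\chi \to \Box[\phi]\Box\chi.
\end{array}
$$
The first two groups adapt Bjorndahl's axioms, and (E3) and (E4) come from \citet{DMP96}. The interaction between looking and being told is governed by (E5) and (E6). The latter says that a measurement still available after some effort and an announcement of $\phi$ is also available after an announcement that some effort leads to $\phi$.

The system $\Dir$ adds a scheme and a rule.
$$
\begin{array}{ll}
\textrm{(D)}\quad & (\sint(\phi) \land \sint(\psi)) \to \sint(\phi \land \psi)\\
\textrm{(W)} & \textrm{from } \psi \to [\theta][p]\chi \textrm{ infer } \psi \to [\theta]\Box\chi, \textrm{ if $p$ does not occur in $\psi,\theta,\chi$.}
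\end{array}
$$
The rule is a variant of the effort introduction rule of \citet{BOV17}. Rules apply to theorems only. A set of formulas is \defin{consistent} if no finite conjunction of its members is refutable. A system is \defin{strongly complete} for a class if each consistent set is satisfied at a scenario of a model in the class.

\section{Technical Results} \label{sec:tch}

\subsection{Soundness and Expressivity}

\begin{proposition} \label{pro:snd}
$\Sub$ is sound for all subset models, and $\Dir$ is sound for directed models.
\end{proposition}

\begin{proof}
The $\mathsf{S5}$ and normality principles are immediate. Schemes (I1)--(I3), (A6) and (E1) hold because ranges are open and $\Int(A)$ is the largest open subset of $A$. Put $O = \Int\val{\phi}^{U}$. Then $\val{\ann{\phi}\psi}^{U} = \val{\psi}^{O} \subseteq O$, which gives (A1)--(A5). Schemes (E2)--(E4) are read off the clause for $\Box$. The antecedent of (E5) says that every measurement inside $\val{\phi}^{U}$ lies inside $\val{\psi}^{U}$, so (E5) follows from (\ref{eqn:cond}).

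For (E6), let $(x,U) \models [\Diamond\phi]\Box\chi$, and let $V,W \in \S$ satisfy $V \subseteq U$ and $x \in W \subseteq \val{\phi}^{V}$. Then $V$ witnesses $(y,U) \models \Diamond\phi$ for each $y \in W$. Hence $W \subseteq \val{\Diamond\phi}^{U}$, and $(x,W) \models \chi$ by (\ref{eqn:cond}).

In a directed model the open sets are closed under binary intersections, which gives (D). Finally, suppose that the conclusion of (W) fails at $(x,U)$. Then $\psi$ holds there, and $(x,V) \not\models \chi$ for some measurement $V$ with $x \in V \subseteq \val{\theta}^{U}$. Resetting $v(p) = V$ does not affect $\psi$, $\theta$ or $\chi$, and it falsifies the premise at $(x,U)$. \qed
\end{proof}

\begin{proposition} \label{pro:exp}
There is a formula that is equivalent, over intersection models, neither to a $\Box$-free formula nor to an announcement-free formula.
\end{proposition}

\begin{proof}
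Let $X = \{a,a',b,b',c\}$, $v(p) = \{a,a'\}$, $v(q) = \{b,b'\}$ and $v(s) = \{c\}$, with all other propositions false. Define two intersection models on $X$. Both have as measurements $\emptyset$, $X$, $\{a,c\}$, $\{b,c\}$ and the singletons. The first has the extra pairs $\{a,b\}$ and $\{a',b'\}$, and the second has the extra pairs $\{a,b'\}$ and $\{a',b\}$.

All sets are open in both models, so they agree on $\Box$-free formulas, and $\sint(\phi)$ is equivalent to $\phi$ in each. Match $(z,U)$ with itself when $U$ is $X$, $\{a,c\}$ or $\{b,c\}$. Match $(z,U)$ with $(z',U')$ when $z$ and $z'$ satisfy the same propositions and $U,U'$ are both singletons or both extra pairs. This is a bisimulation for $K$ and $\Box$, so the models agree at $(a,X)$ on announcement-free formulas.

Now put $\mu = \Kd p \land \Kd q$ and $\phi = \Diamond(\Kd s \land \lnot\mu)$. In both models $\val{\phi}^{X} = \{a,b,c\}$. Hence $[\phi]\Diamond\mu$ is true at $(a,X)$ in the first model and false there in the second. \qed
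\end{proof}

Announcements can still be pushed inward until they meet a $\Box$. Let $\Core$ be the fragment generated from $\top$ and $\textsc{prop}$ by $\lnot$, $\land$, $K$ and the binary operation $\Box_{\phi}\psi$.

\begin{lemma} \label{lem:der}
In $\Sub$ each $\Box_{\phi}$ is a normal modality, and the following are provable:
\begin{enumerate}[(a)]
\item $\lnot\sint(\phi) \to [\phi]\psi$ and $\sint(\phi) \liff \lnot\Box_{\phi}\bot$;
\item $\Diamond_{\phi}\top \to \phi$, and $\ell \to \Box_{\phi}\ell$ for literals $\ell$;
\item $\Box_{\phi}(\Box\psi \to \psi)$;
\item $K(\phi \to \psi) \to (\Diamond_{\phi}\chi \to \Diamond_{\psi}\chi)$;
\item $\Diamond_{\phi}\Kd\chi \to \Kd\Diamond_{\phi}\chi$;
\item $\Diamond_{\phi}\Diamond_{\psi}\chi \to \Diamond_{\Diamond_{\phi}\psi}\chi$.
\end{enumerate}
\end{lemma}

\begin{proof}
A composite of normal modalities is normal. By (A2) we have $[\phi]\bot \liff \lnot\sint(\phi)$, and by (E1) we have $\Box\bot \liff \bot$. These give (a). Part (b) follows from (a), (I1), (A1), (A2) and (E3). Part (c) follows from (E2), and (d) from (I1) and (E5). For (e), (A3) and (E4) give $K\Box_{\phi}\chi \to [\phi]K\Box\chi$ and $[\phi]K\Box\chi \to \Box_{\phi}K\chi$; now dualize. For (f), prefix $[\phi]$ to (E6) and use (A5) to obtain $\Box_{\ann{\phi}\Diamond\psi}\chi \to \Box_{\phi}\Box_{\psi}\chi$. By (A2) and (a), $\ann{\phi}\Diamond\psi$ is provably equivalent to $\Diamond_{\phi}\psi$. Replace the subscript using (d), and dualize. \qed
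\end{proof}

\begin{proposition} \label{pro:red}
From any formula one can compute an $\Core$ formula that is provably equivalent to it in $\Sub$.
\end{proposition}

\begin{proof}
Call a formula \emph{reducible} if it has such an equivalent. By normality and Lemma \ref{lem:der}(a,d), the reducible formulas are closed under $\lnot$, $\land$, $K$, $\sint$ and $\Box_{\phi}\psi$. We show by induction on $\psi$ that $[\theta]\psi$, and hence $\ann{\theta}\psi$, is reducible for every reducible $\theta$. By (A6), $\psi$ itself is then reducible.

Normality handles $\top$ and $\land$, and (A1)--(A4) handle $p$, $\lnot$, $K$ and $\sint$. For $[\theta][\psi]\chi$, use (A5) and apply the inductive hypothesis first to $\psi$ and then to $\chi$. Finally, $[\theta]\Box\psi$ is $\Box_{\theta}\psi$, and $\psi$ is reducible by the inductive hypothesis. Every step is effective. \qed
\end{proof}

The next observation reduces strong completeness to the satisfiability of single formulas.

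\begin{lemma} \label{lem:cpt}
Over all subset models, over directed models, and over intersection models, every finitely satisfiable set of formulas is satisfiable.
\end{lemma}

\begin{proof}
View a model with a scenario $(x,U)$ as a first-order structure with one sort for points and one for measurements. It has a membership relation, a constant for $x$, and unary predicates for $U$ and for the propositions. Openness of $U$, directedness and closure under intersection are first-order conditions. By the truth clauses and (\ref{eqn:cond}), so is the truth of any $\Core$ formula at $(x,U)$. Conversely, a structure satisfying these conditions yields a subset model of the required kind on replacing each object of the second sort by its set of members. Now apply Proposition \ref{pro:red} and first-order compactness. \qed
\end{proof}

\subsection{Diagrams}

Fix $\phi_{0} \in \Core$. Let $\Sigma$ be the set of subformulas of $\phi_{0}$, $K\bot$ and $\Box_{\top}\bot$, where the immediate subformulas of $\Box_{\phi}\psi$ are taken to be $\phi$ and $\psi$. A \defin{type} is a subset of $\Sigma$ that contains $\top$, respects $\lnot$ and $\land$, omits $\Box_{\top}\bot$, and contains $\phi$ whenever it contains $K\phi$. The members of $\Sigma$ true at a scenario form a type.

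We shall describe a point by listing finitely many ranges that contain it, together with its type in each. An edge $u \to_{\phi} w$ will record that $w$ is a measurement lying inside the extension of $\phi$ under $u$. Marks will single out the measurements supplied by directedness.

A \defin{shape} is a finite set of nodes, some of them \emph{marked}, with edges $u \to_{\phi} w$ labelled by formulas $\phi \in \Sigma$. Write $u <_{\phi} w$ if there is a nonempty path from $u$ to $w$ such that either $\phi = \top$ or the first edge of the path has label $\phi$. Write $<$ for $<_{\top}$, write $\leq$ for its reflexive closure, and let ${\downarrow}w = \{u : u \leq w\}$. Note that
\begin{equation} \label{eqn:ext}
u <_{\phi} w \leq w' \quad\textrm{implies}\quad u <_{\phi} w'.
\end{equation}
A shape is \defin{linear} if any two marked nodes are $\leq$-comparable. It is \defin{tame} if it is linear and acyclic, it has an unmarked root $r$ below all other nodes, and every unmarked node other than $r$ has exactly one incoming edge.

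A \defin{graph} is a shape with a type $t(u)$ at each node, such that whenever $u \to_{\phi} w$, we have $\phi \in t(u)$, and $t(u)$ and $t(w)$ contain the same primitive propositions. The same then holds whenever $u <_{\phi} w$. A \defin{frame} is a graph of linear shape, and a \defin{diagram} is a graph of tame shape.

A \defin{map} of shapes is a function $g$ that sends marked nodes to marked nodes and satisfies $g(u) <_{\phi} g(w)$ whenever $u \to_{\phi} w$. By (\ref{eqn:ext}), maps preserve each $<_{\phi}$, so they compose. A \defin{homomorphism} of graphs is a map that preserves types. We write $G \homto H$ if there is one from $G$ to $H$.

A diagram makes \defin{requests} of three kinds. Each request specifies a new tame shape and the types permitted at its nodes.
\begin{description}[(R1)]
\item[(R1)] Suppose that $\Box_{\phi}\psi \in \Sigma \setminus t(u)$. Add an unmarked node $w$ and an edge $u \to_{\phi} w$. Old nodes keep their types, and the type of $w$ must omit $\psi$.
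\item[(R2)] Suppose either that $u = w$ and $K\phi \in \Sigma \setminus t(u)$, or that $u \leq w \neq r$, $\Box_{\phi}\psi \in t(u)$ and $\psi \notin t(w)$. Restrict the shape to ${\downarrow}w$. The new type of each node must contain the same formulas $K\chi$ as its old type, and the new type of $u$ must omit $\phi$.
\item[(R3)] Add a marked node $c$ and an edge $u \to_{\top} c$ from every old node $u$. Old nodes keep their types, and $c$ may have any type.
\end{description}
An \defin{answer} to a request is a diagram of the specified shape with permitted types. Families of diagrams are understood to be closed under isomorphism. A family is \defin{saturated} if it contains an answer to every request of kind (R1) or (R2) made by one of its members. It is \defin{fully saturated} if this also holds for (R3). It \defin{supports} $\phi_{0}$ if it contains a one-node diagram whose type contains $\phi_{0}$.

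A diagram is \defin{realized} in a model $\X$ if there are a point $x$ and open sets $h(u) \ni x$ such that $t(u)$ is the type of $(x,h(u))$, and
$$u \to_{\phi} w \quad\textrm{implies}\quad h(w) \in \S \textrm{ and } h(w) \subseteq \val{\phi}^{h(u)}.$$
This implication extends from $\to_{\phi}$ to $<_{\phi}$. So if $D \homto D'$ are diagrams and $D'$ is realized, then $D$ is realized too.

\begin{lemma} \label{lem:real}
The diagrams realized in $\X$ form a saturated family, which is fully saturated if $\X$ is directed. The family supports $\phi_{0}$ if $\phi_{0}$ is satisfied in $\X$.
\end{lemma}

\begin{proof}
Let $x$ and $h$ realize a diagram. Requests (R1) are answered by (\ref{eqn:cond}). In either case of (R2), the truth clauses provide $y \in h(w)$ with $(y,h(u)) \not\models \phi$. This $y$ lies in $h(a)$ for every $a \leq w$, and the types of the scenarios $(y,h(a))$ form an answer. For (R3), directedness provides a measurement that contains $x$ and lies inside every $h(u)$. The last assertion is immediate. \qed
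\end{proof}

The converse is a step-by-step construction in the tradition of \citet{DMP96}.

\begin{proposition} \label{pro:mod}
If a saturated family $\Fam$ supports $\phi_{0}$, then $\phi_{0}$ is satisfiable. If $\Fam$ is fully saturated, then $\phi_{0}$ is satisfied in an intersection model whose measurements form a basis of the rational line $\mathbb{Q}$.
\end{proposition}

\begin{proof}
At each stage we have a finite shape $N$ with root $r$, and finitely many points. Each point $x$ carries a downward closed set $N_{x} \subseteq N$ and types $t_{x}$ making $N_{x}$ a diagram in $\Fam$. We maintain the condition that $t_{x}(u)$ and $t_{y}(u)$ contain the same formulas $K\chi$ whenever both are defined. Begin with one point $x_{0}$, carrying a one-node diagram with $\phi_{0} \in t_{x_{0}}(r)$.

To serve a request (R1) of $x$, choose an answer in $\Fam$ and add its new node to $N$ and to $N_{x}$ only. If $\Fam$ is fully saturated, do the same for (R3) immediately afterwards, within the same stage. We say that $x$ \emph{creates} these nodes. To serve a request (R2) of $x$, introduce a new point $y$, a \emph{child} of $x$, with $N_{y} = {\downarrow}w$ and with types given by an answer in $\Fam$. Thus a point acquires a node only by inheriting it at birth or by creating it.

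Types and incoming edges never change once assigned, so requests persist. Using a queue, we arrange that every request (R1) or (R2) is eventually served. In the limit let $X$ be the set of points, and put
$$X_{u} = \{x : u \in N_{x}\}, \qquad \S = \{X_{w} : w \neq r\} \cup \{\emptyset\}, \qquad v(p) = \{x : p \in t_{x}(r)\}.$$
The set $X_{r} = X$ is open, since each point makes a request (R1) for $\Box_{\top}\bot$ at $r$. We claim that
\begin{equation} \label{eqn:inc}
X_{w} \subseteq X_{u} \quad\textrm{iff}\quad u \leq w.
\end{equation}
From right to left this is downward closure. Conversely, let $X_{w} \subseteq X_{u}$. Take $x \in X_{w}$, and let $y$ be the child that serves its request (R2) for $K\bot$ at $w$. Both points lie in $X_{u}$. If $u \not\leq w$, then $y$ created $u$. But then $x$ neither inherited nor created $u$, a contradiction.

\begin{lemma}[Truth Lemma]
For $\chi \in \Sigma$ and $x \in X_{u}$, we have $(x,X_{u}) \models \chi$ iff $\chi \in t_{x}(u)$.
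\end{lemma}

\begin{proof}
We use induction on $\chi$. Primitive propositions are constant along edges, and the Boolean cases are clear. If $K\phi \in t_{x}(u)$, then $K\phi$, and so $\phi$, belongs to $t_{y}(u)$ for all $y \in X_{u}$. If not, (R2) supplies $y \in X_{u}$ with $\phi \notin t_{y}(u)$.

If $\Box_{\phi}\psi \notin t_{x}(u)$, then (R1) supplies an edge $u \to_{\phi} w$ with $x \in X_{w}$ and $\psi \notin t_{x}(w)$. This edge occurs in the diagram of each $y \in X_{w}$, so $\phi \in t_{y}(u)$. By induction $X_{w} \subseteq \val{\phi}^{X_{u}}$ and $(x,X_{w}) \not\models \psi$.

Finally, let $\Box_{\phi}\psi \in t_{x}(u)$, $w \neq r$ and $x \in X_{w} \subseteq \val{\phi}^{X_{u}}$. By (\ref{eqn:inc}), $u \leq w$. If $\psi \notin t_{x}(w)$, then (R2) supplies $y \in X_{w}$ with $\phi \notin t_{y}(u)$, contrary to the inductive hypothesis for $\phi$. So $\psi \in t_{x}(w)$, and $(x,X_{w}) \models \psi$. \qed
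\end{proof}

In particular $(x_{0},X) \models \phi_{0}$. Assume from now on that $\Fam$ is fully saturated. Then after each stage every $N_{x}$ has a greatest element.

We claim that any two nodes with a common upper bound have a least one, which never changes afterwards. Consider a stage at which $x$, with $N_{x} = {\downarrow}m$, creates $w$ above $u$ and then creates $c$. If two old nodes lie below $w$ or below $c$, then they lie below $u$ or below $m$, respectively. So their least upper bound already exists and remains least. For a pair that includes a new node, the upper bounds lie in the chain $w < c$. This proves the claim. Now if $x \in X_{a} \cap X_{b}$, then at some stage $a$ and $b$ lie below the greatest element of $N_{x}$, and so does their least upper bound $j$. Hence $X_{a} \cap X_{b}$ is either empty or equal to $X_{j}$, and we have an intersection model.

It remains to identify the topology. Each new node brings a request for $\Box_{\top}\bot$, so each point creates nodes at arbitrarily late stages. If $y \neq x$ and $x$ creates $c$ after the birth of $y$, then $x \in X_{c}$ and $y \notin X_{c}$. If $x \notin X_{a}$ and $x$ creates $c$ after $a$ exists, then $X_{a} \cap X_{c} = \emptyset$. Indeed, the oldest point in the intersection would differ from $x$, so it would have inherited $c$, and therefore $a$ as well, from an older point. Each $X_{w}$ has at least two points, by the proof of (\ref{eqn:inc}). So $X$ is a countable $T_{1}$ space with a countable clopen basis and no isolated points. It is metrizable by Urysohn's theorem, and every nonempty countable metrizable space without isolated points is homeomorphic to $\mathbb{Q}$ \citep{Si20}. \qed
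\end{proof}

\subsection{Completeness}

\begin{theorem} \label{thm:all}
$\Sub$ is a sound and strongly complete axiomatization of $\Lang$ with respect to the class of all subset models.
\end{theorem}

\begin{proof}
By Propositions \ref{pro:snd} and \ref{pro:red} and Lemma \ref{lem:cpt}, it suffices to satisfy a consistent $\phi_{0} \in \Core$. Consider tame shapes without marked nodes, together with maximal consistent sets $\Gamma_{u}$ such that
\begin{equation} \label{eqn:can}
u \to_{\phi} w \quad\textrm{implies}\quad \{\chi : \Box_{\phi}\chi \in \Gamma_{u}\} \subseteq \Gamma_{w}.
\end{equation}
Each $t(u) = \Gamma_{u} \cap \Sigma$ is a type, and by Lemma \ref{lem:der}(b) these types make the shape a diagram. The family of all such diagrams supports $\phi_{0}$. By Proposition \ref{pro:mod}, we need only show that it is saturated. Requests (R1) are answered by the usual existence lemma for the normal modality $\Box_{\phi}$.

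Consider a request (R2) for $u$, $w$ and $\phi$. As no node is marked, ${\downarrow}w$ is a path
$$r = u_{0} \to_{\theta_{1}} u_{1} \to_{\theta_{2}} \cdots \to_{\theta_{n}} u_{n} = w,$$
and $u = u_{k}$ for some $k$. Write $\Gamma_{i}$ for $\Gamma_{u_{i}}$. Let $\kappa_{i}$ be the conjunction of those formulas $K\chi$ and $\lnot K\chi$, with $K\chi \in \Sigma$, that belong to $\Gamma_{i}$. By $\mathsf{S5}$, $K\kappa_{i} \in \Gamma_{i}$. Define
$$\gamma_{n} = \kappa_{n}, \qquad \gamma_{i} = \kappa_{i} \land \Diamond_{\theta_{i+1}}\gamma_{i+1} \quad (i < n).$$
We claim that
\begin{equation} \label{eqn:key}
\Kd(\gamma_{k} \land \lnot\phi) \in \Gamma_{k}.
\end{equation}
In the first case of (R2) we have $k = n$ and $\lnot K\phi \in \Gamma_{n}$, so this is clear.

In the second case we have $n \geq 1$, $\Box_{\phi}\psi \in \Gamma_{k}$ and $\lnot\psi \in \Gamma_{n}$. We show by downward induction that $\Diamond_{\gamma_{i}}\lnot\psi \in \Gamma_{i}$. By Lemma \ref{lem:der}(c) and (\ref{eqn:can}), $\Box\psi \to \psi$ belongs to $\Gamma_{n}$. Hence $\Diamond_{\top}\lnot\psi \in \Gamma_{n}$ by (A6), and $\Diamond_{\gamma_{n}}\lnot\psi \in \Gamma_{n}$ by Lemma \ref{lem:der}(d). For the inductive step, (\ref{eqn:can}) gives $\Diamond_{\theta_{i+1}}\Diamond_{\gamma_{i+1}}\lnot\psi \in \Gamma_{i}$. By Lemma \ref{lem:der}(f), $\Diamond_{\delta}\lnot\psi \in \Gamma_{i}$, where $\delta = \Diamond_{\theta_{i+1}}\gamma_{i+1}$. Since $K(\delta \to \gamma_{i}) \in \Gamma_{i}$, Lemma \ref{lem:der}(d) completes the step. Now if (\ref{eqn:key}) failed, we would have $K(\gamma_{k} \to \phi) \in \Gamma_{k}$, and so $\Diamond_{\phi}\lnot\psi \in \Gamma_{k}$ by Lemma \ref{lem:der}(d). This contradicts $\Box_{\phi}\psi \in \Gamma_{k}$.

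Put $\beta_{i} = \gamma_{i}$ for $i > k$, $\beta_{k} = \gamma_{k} \land \lnot\phi$, and $\beta_{i} = \kappa_{i} \land \Diamond_{\theta_{i+1}}\beta_{i+1}$ for $i < k$. Starting from (\ref{eqn:key}), and using (\ref{eqn:can}) and Lemma \ref{lem:der}(e), we get $\Kd\beta_{i} \in \Gamma_{i}$ for $i = k,\dots,0$. So $\beta_{0}$ is consistent. Each $\beta_{i}$ with $i < n$ implies $\Diamond_{\theta_{i+1}}\beta_{i+1}$, so the existence lemma yields maximal consistent sets $\Gamma'_{i} \ni \beta_{i}$ satisfying (\ref{eqn:can}) along the path. Since $\kappa_{i} \in \Gamma'_{i}$ and $\lnot\phi \in \Gamma'_{k}$, they answer the request. \qed
\end{proof}

This argument depends on describing ${\downarrow}w$ by nested diamonds, which is no longer possible once (R3) makes paths merge. For directed models we use (W) to give measurements names, following the method of witnessed sets in \citet{BOV17}. The new difficulty is that the language cannot say that a named open set is a measurement. It can say that the set behaves like one for finitely many formulas, and this turns out to be enough.

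\begin{theorem} \label{thm:dir}
$\Dir$ is a sound and strongly complete axiomatization of $\Lang$ with respect to directed models, and also with respect to intersection models. Moreover, every $\Dir$-consistent formula is satisfied in an intersection model whose measurements form a basis of $\mathbb{Q}$.
\end{theorem}

\begin{proof}
It suffices to satisfy a consistent $\phi_{0} \in \Core$ in a directed model. The remaining claims then follow from Lemmas \ref{lem:cpt} and \ref{lem:real} and Propositions \ref{pro:snd}, \ref{pro:red} and \ref{pro:mod}.

We first build a set $X$ of maximal consistent sets, one of which contains $\phi_{0}$, such that for all $x \in X$:
\begin{enumerate}[(i)]
\item $K\chi \in x$ iff $\chi \in y$ for every $y \in X$;
\item if $[\theta]\Box\chi \notin x$, then $[\theta][p]\chi \notin x$ for some $p \in \textsc{prop}$.
\end{enumerate}
Call a finite list of conjunctions $\alpha_{0},\dots,\alpha_{n}$ \emph{good} if $\beta = \bigwedge_{i}\Kd\alpha_{i}$ is consistent. The one-term list $\phi_{0}$ is good. Goodness is preserved by three operations.

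First, given $i$ and $\chi$, we may conjoin a suitable one of $\chi$ and $\lnot\chi$ to $\alpha_{i}$. Second, if $\lnot K\chi$ is a conjunct of $\alpha_{i}$, then by $\mathsf{S5}$ we may append $\lnot\chi$ to the list. Third, if $\lnot[\theta]\Box\chi$ is a conjunct of $\alpha_{i}$, we may conjoin $\lnot[\theta][p]\chi$ to $\alpha_{i}$, where $p$ does not occur in $\beta$. For otherwise $\vdash (\beta \land \alpha_{i}) \to [\theta][p]\chi$, and (W) gives $\vdash \beta \to \lnot\alpha_{i}$. Since $\vdash \beta \to K\beta$, it follows that $\vdash \beta \to K\lnot\alpha_{i}$, so $\beta$ is inconsistent.

Perform these operations in a sequence in which every task is eventually treated. For each $i$, the conjuncts that ever appear in $\alpha_{i}$ form a maximal consistent set. Let $X$ consist of these sets. Then (ii) and the right-to-left half of (i) hold by construction. The other half holds because $\Kd K\chi \land \Kd\lnot\chi$ is inconsistent.

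Write $|\chi| = \{x \in X : \chi \in x\}$ and $O_{\theta} = |\sint(\theta)|$, and put
$$\rho = \bigwedge_{\psi \in \Sigma}(\Box\psi \to \psi).$$
By (E2), necessitation and (E4), $\vdash \Box K\rho$. Call a formula $\eta$ \emph{exact} if $|[\eta]\rho| = X$. Define a model on $X$ by $\S = \{O_{\eta} : \eta \textrm{ exact}\}$ and $v(p) = |p|$. We claim that
\begin{equation} \label{eqn:wit}
\textrm{if } \Box_{\theta}\chi \notin x, \textrm{ then some exact $\eta$ has } x \in O_{\eta} \subseteq O_{\theta} \textrm{ and } [\eta]\chi \notin x.
\end{equation}
Indeed, $[\theta]\Box(K\rho \to \chi) \notin x$. By (ii) and (A5), $[\eta](K\rho \to \chi) \notin x$ for some $\eta = \ann{\theta}p$. Hence $[\eta]\chi \notin x$ and $[\eta]\lnot K\rho \notin x$. By (A2), both $\sint(\eta)$ and $[\eta]K\rho$ belong to $x$. So $\eta$ is exact by (A3) and (i). Finally, $O_{\eta} \subseteq |\eta| \subseteq O_{\theta}$.

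Taking $\chi = \bot$ in (\ref{eqn:wit}) and using Lemma \ref{lem:der}(a), we see that every $O_{\theta}$ is open. By (D) and (I3), $O_{\eta} \cap O_{\eta'} = O_{\eta \land \eta'}$. So the model is directed.

We now show by induction on $\chi \in \Sigma$ that for every formula $\theta$ and every $x \in O_{\theta}$,
$$(x,O_{\theta}) \models \chi \quad\textrm{iff}\quad [\theta]\chi \in x.$$
The atomic and Boolean cases follow from (A1), (A2) and normality. By (A3), (i) and Lemma \ref{lem:der}(a), $[\theta]K\phi \in x$ iff $[\theta]\phi \in y$ for all $y \in O_{\theta}$, which settles the case of $K$.

Let $\chi = \Box_{\phi}\psi$ and $\zeta = \ann{\theta}\phi$. By induction $\val{\phi}^{O_{\theta}} = |\zeta|$, and by (A5), $[\theta]\chi \in x$ iff $\Box_{\zeta}\psi \in x$. Suppose that $\Box_{\zeta}\psi \in x$ and $x \in O_{\eta} \subseteq |\zeta|$ with $\eta$ exact. By (i), $K(\sint(\eta) \to \zeta) \in x$, so $[\eta]\Box\psi \in x$ by (E5). Exactness gives $[\eta]\psi \in x$, and by induction $(x,O_{\eta}) \models \psi$. If instead $\Box_{\zeta}\psi \notin x$, then (\ref{eqn:wit}) and the inductive hypothesis give a measurement $O_{\eta} \subseteq O_{\zeta} \subseteq |\zeta|$ containing $x$ with $(x,O_{\eta}) \not\models \psi$. In view of (\ref{eqn:cond}), the induction is complete.

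By (I2), $O_{\top} = X$. So by (A6), $(x,X) \models \phi_{0}$ for any $x$ containing $\phi_{0}$. \qed
\end{proof}

\subsection{Decidability}

A search through finite models will not work, since subset space logic lacks the finite model property even without announcements \citep[Example B]{DMP96}. We search instead for finite descriptions of saturated families. For a finite set $\Frs$ of frames, let $\Fam(\Frs)$ be the family of diagrams $D$ such that $D \homto Q$ for some $Q \in \Frs$.

The first lemma explains why we require marked nodes to be comparable. Paths merge only at marked nodes, and there we can always choose the greatest available image. This is the idea behind the max-closed constraints of \citet{JC95}. Part (b) is a selection of maximal points in the manner of \citet{Fi85}.

\begin{lemma} \label{lem:lst}
Let $D$ be a tame shape with root $r$, and let $Q$ be a frame. For each node $u$ of $D$ let $L(u) \subseteq Q$, where $L(u)$ consists of marked nodes if $u$ is marked. Define, by recursion from the maximal nodes downward,
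$$S(u) = \{q \in L(u) : \textrm{whenever } u <_{\phi} w, \textrm{ there is } q' \in S(w) \textrm{ with } q <_{\phi} q'\}.$$
\begin{enumerate}[(a)]
\item If $S(r) \neq \emptyset$, there is a map $g : D \to Q$ with $g(u) \in L(u)$ for all $u$.
\item If $S(r) = \emptyset$, there is a set $A$ of at most $(k|\Sigma|+1)^{k}$ nodes, where $k = 2^{|Q|}$, such that no function $g : A \to Q$ with $g(u) \in L(u)$ preserves all the relations $<_{\phi}$ that hold in $D$ between members of $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We choose $g(w) \in S(w)$ from the root upward, with $g(r)$ arbitrary. If $w \neq r$ is unmarked, it has a single incoming edge $u \to_{\phi} w$, and we choose $g(w) \in S(w)$ with $g(u) <_{\phi} g(w)$. If $w$ is marked, then $S(w)$ is a nonempty finite set of pairwise comparable nodes, and we let $g(w)$ be a $\leq$-greatest one. For each edge $u \to_{\phi} w$ there is $q' \in S(w)$ with $g(u) <_{\phi} q' \leq g(w)$, and (\ref{eqn:ext}) applies.

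(b) Select $r$. For each selected $u$, each $\phi \in \Sigma$ and each $Z \subseteq Q$, select one $<$-maximal element of $\{w : u <_{\phi} w,\ S(w) = Z\}$, if this set is nonempty. By (\ref{eqn:ext}), no node strictly above this element has $S$-value $Z$. So a sequence of successive selections starting from $r$ has at most $k$ steps, and the set $A$ of selected nodes obeys the bound.

Suppose that $g$ were a function of the kind described. We show that $g(u) \in S(u)$ by downward induction on $u \in A$. If $u <_{\phi} w$, then some $w' \in A$ has $u <_{\phi} w'$ and $S(w') = S(w)$, and so $g(u) <_{\phi} g(w') \in S(w)$. Thus $g(r) \in S(r)$, a contradiction. \qed
\end{proof}

A \defin{tree} is a graph with a root from which each node is reached by exactly one path. Its marks are unrestricted. Recall that a quasi-order is a \emph{well-quasi-order} if each upward closed set is generated by finitely many elements. We use the theorem of \citet{Kr60} in the following form. On the closed terms over a finite signature, let $\trianglelefteq$ be the least relation such that $s \trianglelefteq f(t_{1},\dots,t_{n})$ if $s \trianglelefteq t_{i}$ for some $i$, and $f(s_{1},\dots,s_{n}) \trianglelefteq f(t_{1},\dots,t_{n})$ if $s_{i} \trianglelefteq t_{i}$ for all $i$. Then $\trianglelefteq$ is a well-quasi-order.

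\begin{lemma} \label{lem:wqo}
The relation $\homto$ is a well-quasi-order on trees.
\end{lemma}

\begin{proof}
Code a tree by a term $f((l_{\phi})_{\phi \in \Sigma})$. The symbol $f$ records the type and mark of the root. The argument $l_{\phi}$ lists the codes of the subtrees attached to the root by $\phi$-edges, using a separate binary symbol and constant to form lists. It suffices to show, by induction on $T$, that $T \homto T'$ whenever the code of $T$ is $\trianglelefteq$ the code of $T'$.

In that situation the code of $T'$ has a subterm $f((l'_{\phi})_{\phi \in \Sigma})$ with $l_{\phi} \trianglelefteq l'_{\phi}$ for all $\phi$. It codes the subtree at some node $u'$, and we send the root of $T$ to $u'$. Each entry of $l_{\phi}$ is $\trianglelefteq l'_{\phi}$. Its head is not a list symbol, so it is $\trianglelefteq$ some entry of $l'_{\phi}$. By induction, the tree it codes has a homomorphism into a subtree attached to $u'$ by a $\phi$-edge. Every node $w'$ of that subtree satisfies $u' <_{\phi} w'$, so these homomorphisms combine. \qed
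\end{proof}

\begin{proposition} \label{pro:fin}
For every subset model $\X$ there is a finite set $\Frs$ of frames such that $\Fam(\Frs)$ is exactly the family of diagrams realized in $\X$.
\end{proposition}

\begin{proof}
Call a tree \emph{forbidden} if it has no homomorphism into a realized diagram. The forbidden trees are upward closed under $\homto$, so by Lemma \ref{lem:wqo} they are generated by a finite set $B$. Let $\Delta$ be the finite set of full subtrees of members of $B$.

Let $D$ be a realized diagram. For a node $u$, let $a(u)$ be the set of trees in $\Delta$ that have a homomorphism into $D$ sending the root to $u$, and let
$$b_{\phi}(u) = \bigcup\{a(w) : u <_{\phi} w\}.$$
The \emph{profile} of $u$ consists of its type, its mark, $a(u)$, and the sets $b_{\phi}(u)$. Let $Q_{D}$ be the graph whose nodes are the profiles occurring in $D$, with their types and marks. We put $q \to_{\phi} q'$ iff $\phi \in t(q)$, the two types contain the same primitive propositions, and
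$$a(q') \cup b_{\top}(q') \subseteq b_{\phi}(q).$$
Since $b_{\chi} \subseteq b_{\top}$ for every $\chi$, the relations $\to_{\phi}$ and $<_{\phi}$ coincide in $Q_{D}$. By (\ref{eqn:ext}), taking profiles is a homomorphism from $D$ onto $Q_{D}$. Marked profiles come from marked nodes, so $Q_{D}$ is a frame.

If $T \in \Delta$ has a homomorphism into $Q_{D}$ sending the root to the profile of $u$, then $T \in a(u)$. Indeed, by induction each subtree attached to the root by a $\phi$-edge belongs to $b_{\phi}(u)$, and the homomorphisms witnessing this combine. Hence no member of $B$, and so no forbidden tree, has a homomorphism into $Q_{D}$.

Let $\Frs = \{Q_{D} : D \textrm{ realized}\}$. This set is finite because there are finitely many possible profiles, and $\Fam(\Frs)$ contains all realized diagrams.

Conversely, let $E$ be a diagram with $E \homto Q_{D}$. Unravel $E$ into the finite tree $T$ of labelled sequences $r <_{\theta_{1}} u_{1} <_{\theta_{2}} \cdots <_{\theta_{n}} u_{n}$. A sequence has the type and mark of its last node, and has a $\theta$-edge to each of its extensions by one step $<_{\theta}$. Then $T \homto E \homto Q_{D}$, so $T$ is not forbidden. Take a homomorphism $g$ from $T$ into a realized diagram $D'$. Apply Lemma \ref{lem:lst} to the shape of $E$ and the frame $D'$, letting $L(u)$ consist of the nodes of type $t(u)$ that are marked if $u$ is. By downward induction, $g$ sends each sequence ending in $u$ into $S(u)$. So $S(r) \neq \emptyset$, whence $E \homto D'$, and $E$ is realized. \qed
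\end{proof}

\begin{proposition} \label{pro:chk}
Given $\Sigma$ and a finite set $\Frs$ of frames, it is decidable whether $\Fam(\Frs)$ is saturated, and whether it is fully saturated.
\end{proposition}

\begin{proof}
Any single request can be checked by a finite search. So it suffices to show that if a request of some $D \in \Fam(\Frs)$ has no answer in $\Fam(\Frs)$, then the same is true of a request of the same kind made by a member of computably bounded size.

Let $D^{*}$ be the shape specified by the request. For $Q \in \Frs$, let $L(u)$ consist of the nodes of $Q$ that have a type permitted at $u$ and are marked if $u$ is. A map $D^{*} \to Q$ respecting $L$ would pull back the types of $Q$ to an answer in $\Fam(\Frs)$. So Lemma \ref{lem:lst} yields a set $A_{Q} \subseteq D^{*}$ as in part (b).

Form a set $A$ of nodes of $D$ in three steps. Start with $r$, the nodes named in the request, and all old nodes in the sets $A_{Q}$. For each of these nodes and each label on its outgoing edges in $D$, add the target of one such edge. Finally, for each node collected so far, add the greatest marked node below it, if there is one. The size of $A$ has a bound computable from $\Sigma$ and $\Frs$.

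We define a graph $D_{A}$ on $A$, with the inherited types and marks. A marked $w \in A$ receives an edge $a \to_{\chi} w$ whenever $a \in A$ and $a <_{\chi} w$ in $D$. For an unmarked $w \in A \setminus \{r\}$, follow incoming edges backward in $D$ until another node $a \in A$ is reached. This walk is uniquely determined, because the first marked node it can meet is the greatest marked node below $w$, which is in $A$. Give $w$ the single edge $a \to_{\chi} w$, where $\chi$ labels the edge of the walk that leaves $a$.

In the second case every path in $D$ from another member of $A$ to $w$ ends with this walk. By induction on $w$, the relations $<_{\chi}$ of $D_{A}$ are therefore exactly the restrictions of those of $D$. So $D_{A}$ is a diagram, it belongs to $\Fam(\Frs)$ because $D_{A} \homto D$, and it makes the same request. Let $D_{A}^{*}$ be the shape that this request specifies.

The shape $D_{A}^{*}$ contains each $A_{Q}$, with the same marks and permitted types as in $D^{*}$. Moreover, each relation $<_{\chi}$ holding in $D^{*}$ between members of $A_{Q}$ holds in $D_{A}^{*}$. For old nodes we have just shown this. For the new node $w$ of (R1), we have $a <_{\chi} w$ iff either $a <_{\chi} u$, or $a = u$ and $\chi \in \{\phi,\top\}$. For the new node $c$ of (R3), we have $a <_{\chi} c$ iff $\chi = \top$ or $a <_{\chi} b$ for some old $b$, and the second step put such a $b$ into $A$.

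An answer in $\Fam(\Frs)$ to the request of $D_{A}$ would have a homomorphism into some $Q \in \Frs$. Its restriction to $A_{Q}$ would contradict the choice of $A_{Q}$. \qed
\end{proof}

\begin{theorem} \label{thm:dec}
Validity of $\Lang$ formulas is decidable over all subset models, over directed models, and over intersection models.
\end{theorem}

\begin{proof}
By Theorems \ref{thm:all} and \ref{thm:dir}, the unsatisfiable formulas are recursively enumerable in each case, and the last two cases coincide. By Proposition \ref{pro:red}, it remains to enumerate the satisfiable $\phi_{0} \in \Core$. By Lemma \ref{lem:real} and Propositions \ref{pro:mod} and \ref{pro:fin}, $\phi_{0}$ is satisfiable iff there is a finite set $\Frs$ of frames such that $\Fam(\Frs)$ is saturated and supports $\phi_{0}$. The same holds for directed models with ``fully saturated'' in place of ``saturated''. By Proposition \ref{pro:chk}, each candidate $\Frs$ can be tested effectively. \qed
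\end{proof}

\section{Discussion} \label{sec:dis}

Bjorndahl's account requires that the result of an announcement be a possible state of knowledge. It does not require that the result be a possible measurement. Keeping the two apart yields logics that are still axiomatizable and decidable, and the topological theory is easily located within them. A $\Box$-free formula is sensitive only to the open sets, so the $\Box$-free theorems of $\Dir$ are exactly the validities axiomatized by \citet{Bj18}. If we add $\Box\phi \to \phi$, then (E5) and (A6) yield $\Box\chi \to [\phi]\chi$. This principle, that being told is a form of effort, is the one on which the system of \citet{BOV17} rests.

Several other lines of work are close to ours. \citet{WP02} treat the language of $K$ and $\Box$ alone. For that language they give a common axiomatization of directed spaces and intersection spaces, and show that their infinite list of schemes cannot be reduced to a finite one. Theorem \ref{thm:dir} extends the agreement between the two classes to a strictly richer language. \citet{BGOVS18} axiomatize effort together with modalities for named observations, whereas our updates are determined by arbitrary formulas. \citet{BvDK13} interpret announcements on subset spaces by restricting the model. \citet{vDKO19} study Bjorndahl's announcements for several agents on topological spaces, with a quantifier over announcements in place of effort.

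Kruskal's theorem has been used to decide modal logics with expanding domains by \citet{GKWZ06}. \citet{Pi26} combines it with a bounded-support argument to decide the intuitionistic modal logic $\mathsf{IK4}$, and Propositions \ref{pro:fin} and \ref{pro:chk} divide the work in a similar way. The additional obstacle here is that directedness produces diagrams that are not trees. Lemma \ref{lem:lst} is what allows trees to control them.

Three questions remain open. Our decision procedure gives no explicit complexity bound, while subset space logic without announcements is known to be \textsc{ExpSpace}-complete \citep{HK19}. We do not know whether (W) can be replaced by finitely many schemes. Finally, all our results concern one agent, and it would be interesting to learn how much of them survives when the speaker and the hearer have different measurements at their disposal.

\end{document}
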